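\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innr}[1]{\langle#1\rangle}
\newcommand{\xs}{x^{\star}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Optimal Variance Reduction in General Norms using Recursive Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated variance reduced methods minimize a strongly convex average of $n$ smooth convex functions with $\mathcal O(n+\sqrt{n\kappa})$ gradients per halving of the error. Outside Euclidean space, this guarantee requires the strong convexity to come from a known regularizer or mirror map. We determine what happens without that requirement. In the worst case over norms, the randomized oracle complexity at fixed accuracy is
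\[
\Theta\big(n+\kappa\sqrt{\min\{n,\kappa\}}\big).
\]
Thus even the unaccelerated rate $n+\kappa$ of SAGA is out of reach, and this happens already in the spectral norm. The upper bound comes from a new method that combines negative momentum with recursively updated snapshot gradients (RSNM). The method never uses the norm. If a problem has Euclidean condition number $\kappa_2$, and condition number $\kappa<n$ in some unknown norm, RSNM improves the usual term $\sqrt{n\kappa_2}$ to $\sqrt{\kappa\kappa_2}$.
\end{abstract}

\section{Introduction}

We study the finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\Big\{F(x)\triangleq f(x)+h(x)\Big\},\qquad f=\frac1n\sum_{i=1}^n f_i,
\end{equation}
where each $f_i$ is convex and $L$-smooth, $h$ is a known proper closed convex function, and $F$ is $\mu$-strongly convex. Both constants refer to an \emph{arbitrary} norm, and $\kappa\triangleq L/\mu$. The best value of $\kappa$ over all norms is an affine invariant of the problem, and it can be far below the Euclidean one.

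\begin{table}[t]
\centering
\caption{Worst-case oracle complexity of Problem~\eqref{prob} (logarithmic factors omitted).}
\vspace{6pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Setting & Upper bound & Lower bound\\ \hline
Euclidean norm, $h$ or $f$ strongly convex & $n+\sqrt{n\kappa}$ & $n+\sqrt{n\kappa}$\\ \hline
General norm, $h$ strongly convex & $n+\sqrt{n\kappa}$ & $n+\sqrt{n\kappa}$\\ \hline
General norm, $f$ strongly convex: from Euclidean results & $n+\kappa\sqrt n$ & $n+\sqrt{n\kappa}$\\ \hline
General norm, $f$ strongly convex: \textbf{this paper} & \multicolumn{2}{c|}{$n+\kappa\sqrt{\min\{n,\kappa\}}$}\\ \hline
\end{tabular}
\label{tab}
\end{table}

The Euclidean case is well understood. SVRG~\cite{svrg,proxsvrg} and SAGA~\cite{saga} need $\mathcal O((n+\kappa)\log(1/\epsilon))$ gradients. Katyusha~\cite{katyusha}, MiG~\cite{mig} and SSNM~\cite{ssnm} use negative momentum to reach $\mathcal O((n+\sqrt{n\kappa})\log(1/\epsilon))$, and $\Omega(n+\sqrt{n\kappa}\log(1/\epsilon))$ gradients are necessary~\cite{ws}.

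When introducing SSNM, Zhou~\cite[Section~4.2]{ssnm} pointed out that these results place the strong convexity in different terms. SAGA places it in the smooth part, while the directly accelerated methods place it in $h$. Zhou transferred it from the $f_i$ to $h$ by adding and subtracting a squared Euclidean norm, and reported that SSNM could not be adapted to the case where only $F$ is strongly convex. In Euclidean space the distinction does not affect the complexity, because MiG can be restarted.

In other norms the transfer is unavailable. Accelerated rates are known when the strong convexity is carried by, or measured against, a known function~\cite{lanzhou,katyusha,cst,dg}, and restarting pays for a regularity constant of the norm~\cite{dgj}. If $f$ is merely strongly convex, one can pass to the closest Euclidean norm, which may square $\kappa$. Obstructions to acceleration are known for non-strongly convex functions on $\ell_p$ balls~\cite{gn} and under relative smoothness~\cite{dragomir,ao}. For our class we know of no published lower bound beyond the Euclidean one. This leaves the gap in Table~\ref{tab}, and it turns out that neither end of the gap is the answer.

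We prove the following.
\begin{itemize}
\item \textbf{A new method.} RSNM needs $\mathcal O((n+\sqrt{\kappa_2\min\{n,\kappa\}})\log(1/\epsilon))$ gradients, where $\kappa_2$ is the Euclidean condition number and $\kappa$ is the condition number in any norm (Theorem~\ref{thm:up}). Rates of this type were known for least squares~\cite{jain} and for linear models with two-sided curvature bounds~\cite{agarwal}. We need no such structure.
\item \textbf{A matching lower bound.} Over norms within distortion $D\le\sqrt\kappa$ of a Euclidean norm, every randomized algorithm needs $\Omega(n+D\sqrt{\kappa\min\{n,\kappa\}}\log(1/\epsilon))$ gradients, even if it knows the norm (Theorem~\ref{thm:low}). As in the Euclidean case, the two bounds differ only by the logarithm on the additive $n$.
\item \textbf{A standard norm.} For matrices with $r$ rows and the spectral norm, the complexity at fixed accuracy is $\Theta(n+\kappa\sqrt r)$ when $n\ge\kappa\gg r$ (Corollary~\ref{cor:spec}). This can be of order $n^{3/2}$ where the SAGA rate would give $n$.
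\end{itemize}

\section{Preliminaries}

Write $\norm\cdot$ for a general norm, $\norm\cdot_*$ for its dual and $|\cdot|$ for the Euclidean norm. For differentiable $g$, let $\Br_g(u,y)=g(u)-g(y)-\innr{\nabla g(y),u-y}$, and abbreviate $\Br=\Br_f$. A convex $g$ is $L$-smooth if $\Br_g(u,y)\le\frac L2\norm{u-y}^2$ for all $u,y$. It is $\mu$-strongly convex if $g(u)\ge g(y)+\innr{\mathcal G,u-y}+\frac\mu2\norm{u-y}^2$ for all $u,y$ and $\mathcal G\in\partial g(y)$. An oracle call returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen pair $(i,x)$. The minimizer of $F$ is $\xs$.

\begin{assumption}[General norm]\label{as1}
With respect to $\norm\cdot$, each $f_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu\ge1$.
\end{assumption}

\begin{assumption}[Euclidean norm]\label{as2}
The same holds for $|\cdot|$, with constants $L_2$, $\mu_2$ and $\kappa_2=L_2/\mu_2$.
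\end{assumption}

A norm has \emph{distortion} at most $D$ if $\norm z\le|z|\le D\norm z$ in suitable linear coordinates. In those coordinates, Assumption~\ref{as1} implies Assumption~\ref{as2} with $\kappa_2=D^2\kappa$.

We use two standard facts, valid in every norm. First, a convex $L$-smooth $g$ on $\R^d$ satisfies~\cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{coco}
\norm{\nabla g(u)-\nabla g(y)}_*^2\le2L\,\Br_g(u,y).
\end{equation}
Second, the conjugate of a proper closed $\mu$-strongly convex function is $\frac1\mu$-smooth in the dual norm~\cite{kst}.

\section{Negative Momentum with Recursive Snapshots}

\begin{algorithm}[t]
\caption{Recursive Snapshots with Negative Momentum (RSNM), one stage}
\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\operatorname{dom}h$, $m=\min\{n,\lceil\kappa\rceil\}$, $b=544m$, $\tau=\min\big\{\frac12,\sqrt{\frac m{8\kappa_2}}\big\}$, $\eta=\frac1{8\tau L_2}$, $K=\lceil7m/\tau\rceil$.
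\STATE $\phi_0=x_0$, $g_0=\nabla f(x_0)$.
\FOR{$k=0,\ldots,K-1$}
\STATE $y_k=\tau x_k+(1-\tau)\phi_k$.
\STATE Draw a uniform index $i_k$ and set $\widetilde\nabla_k=\nabla f_{i_k}(y_k)-\nabla f_{i_k}(\phi_k)+g_k$.
\STATE $x_{k+1}=\arg\min_x\{h(x)+\innr{\widetilde\nabla_k,x}+\frac1{2\eta}|x-x_k|^2\}$, \quad $\phi_k'=\tau x_{k+1}+(1-\tau)\phi_k$.
\STATE With probability $1-\frac1m$, keep $(\phi_{k+1},g_{k+1})=(\phi_k,g_k)$. Otherwise \emph{refresh}: set $\phi_{k+1}=\phi_k'$ and
\[
g_{k+1}=\begin{cases}\nabla f(\phi_k')&\text{if }m=n,\\ g_k+\frac1b\sum_{j=1}^b\big(\nabla f_{I_j}(\phi_k')-\nabla f_{I_j}(\phi_k)\big)&\text{if }m<n,\end{cases}
\]
where $I_1,\ldots,I_b$ are new independent uniform indices.
\ENDFOR
\ENSURE $\bar x=\frac1\omega\big(\phi_K+\frac\tau m\sum_{k<K}\phi_k\big)$, where $\omega=1+\tau K/m$.
\end{algorithmic}
\end{algorithm}

RSNM repeats the stage in Algorithm~\ref{alg}, starting each stage from the previous output. Three features deserve comment.

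\begin{itemize}
\item \textit{The snapshot is refreshed every $\min\{n,\kappa\}$ steps on average.} The coupling is that of MiG and SSNM, and the coin flip comes from loopless methods~\cite{loopless}. When $m=n$, the method is essentially restarted MiG. The new regime is $m<n$.
\item \textit{The snapshot gradient is inexact.} It follows the SARAH recursion~\cite{sarah}, so its error $e_k\triangleq g_k-\nabla f(\phi_k)$ persists throughout a stage. Earlier analyses of acceleration with such estimators bound this bias in the Euclidean norm~\cite{driggs}. We instead regard $\widetilde\nabla_k$ as an unbiased estimator for the \emph{tilted} function $f+\innr{e_k,\cdot}$.
\item \textit{Reading and writing use independent samples.} As in SSNM, the indices that update the stored gradient are independent of $i_k$. Here this makes $e_k$ a martingale.
\end{itemize}

\subsection{Implementation}
\begin{itemize}
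\item \textbf{Cost.} The memory is $O(d)$. An iteration takes one Euclidean proximal step and $O(1)$ gradients in expectation.
\item \textbf{The norm is not an input.} Only $L_2$, $\mu_2$ and an upper bound on $\kappa$ are needed. For example, let $f_i(x)=\psi_i(\innr{a_i,x})$ with $\beta_0\le\psi_i''\le\beta_1$, and $h=\frac\lambda2|\cdot|^2$. The norm defined by $H=\frac{\beta_0}n\sum_ia_ia_i^\top+\lambda I$ gives $\mu=1$ and $L=\beta_1\max_ia_i^\top H^{-1}a_i$. For evenly spread leverage scores this is $O(d\beta_1/\beta_0)$, and RSNM benefits without forming $H$.
\end{itemize}

\section{Theory}

We begin with the two sources of noise. The sampling noise is measured in $|\cdot|$ as usual. The error $e_k$ is measured by a conjugate of the objective itself,
\[
\Psi(e)\triangleq\sup_u\Big\{\innr{e,\xs-u}-\tfrac12\big(F(u)-F(\xs)\big)\Big\}.
\]
Using a smooth potential to control a martingale is classical~\cite{jn}. Put
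\[
R_k\triangleq\Br(\phi_k,y_k)+\Br(\phi_k',y_k),\qquad\Sigma\triangleq\frac1m\sum_{k<K}\E R_k .
\]

\begin{lemma}[Variance Bound]\label{lem:var}
Under Assumptions~\ref{as1} and~\ref{as2}:
\begin{itemize}
\item[(a)] Given the past, $\xi_k\triangleq\widetilde\nabla_k-\nabla f(y_k)-e_k$ has mean zero, and $\E_{i_k}|\xi_k|^2\le2L_2\Br(\phi_k,y_k)$.
\item[(b)] $\E\Psi(e_k)\le\Sigma/34$ for all $k\le K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector $\xi_k$ is $\nabla f_{i_k}(y_k)-\nabla f_{i_k}(\phi_k)$ minus its mean. Apply \eqref{coco} in the Euclidean norm.

(b) We have $\Psi(0)=0$, which settles the case $m=n$. Let $m<n$. Since $F/2$ is $\frac\mu2$-strongly convex,
\begin{equation}\label{psi}
\Psi(e+\zeta)\le\Psi(e)+\innr{\nabla\Psi(e),\zeta}+\tfrac1\mu\norm\zeta_*^2 .
\end{equation}
A refresh at step $k$ adds to $e_k$ the $b$ conditionally independent centered vectors $\frac1b(u_{I_j}-\E_Iu_I)$, where $u_i=\nabla f_i(\phi_k')-\nabla f_i(\phi_k)$. Inserting $\nabla f_i(y_k)$ and using \eqref{coco} gives $\E_I\norm{u_I}_*^2\le4LR_k$. Hence $\E_I\norm{u_I-\E_Iu_I}_*^2\le16LR_k$. Apply \eqref{psi} to the added vectors \emph{one at a time}. The linear terms vanish in expectation, and each step refreshes with probability $1/m$. Thus $\E\Psi(e_k)\le16\kappa\Sigma/b\le\Sigma/34$.
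\end{proof}

Our two main results are as follows.

\begin{theorem}[Upper bound]\label{thm:up}
Under Assumptions~\ref{as1} and~\ref{as2}, one stage of RSNM satisfies
\[
\E F(\bar x)-F(\xs)\le\tfrac12\big(F(x_0)-F(\xs)\big).
\]
Consequently, the expected error is reduced by a factor $\epsilon\le\frac12$ with the following expected number of oracle calls and proximal steps:

\textup{(I)} if $n\le\kappa$, $\ \mathcal O\big((n+\sqrt{n\kappa_2})\log(1/\epsilon)\big)$;

\textup{(II)} if $n>\kappa$, $\ \mathcal O\big((n+\sqrt{\kappa\kappa_2})\log(1/\epsilon)\big)$.
\end{theorem}

Say that a randomized algorithm \emph{has accuracy $\epsilon$} on a class if its output satisfies $\E F(\hat x)-F(\xs)\le\epsilon(F(0)-F(\xs))$ on every instance. Let $\epsilon_0=e^{-48}$.

\begin{theorem}[Lower bound]\label{thm:low}
There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\kappa\ge C$, $1\le D\le\sqrt\kappa$ and $\epsilon\le\epsilon_0$. There is a norm of distortion at most $D$, in dimension $\mathrm{poly}(\kappa,1/\epsilon)$, such that every randomized algorithm with accuracy $\epsilon$ under Assumption~\ref{as1} with $h=0$ makes, on some instance, at least
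\[
c\Big(n+D\sqrt{\kappa\min\{n,\kappa\}}\,\log(1/\epsilon)\Big)
\]
oracle calls in expectation. The algorithm may know the norm and query anywhere in $\R^d$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\kappa\ge C$ and $\epsilon\le\epsilon_0$, and suppose that in Assumption~\ref{as1} the function $f$ is $\mu$-strongly convex. In every norm, $\mathcal O((n+\kappa\sqrt{\min\{n,\kappa\}})\log(1/\epsilon))$ oracle calls suffice. In some norm, $\Omega(n+\kappa\sqrt{\min\{n,\kappa\}}\log(1/\epsilon))$ are necessary.
\end{corollary}

\begin{proof}
If the class is nonempty, mollify the function $f$ of one member and let $H$ be its Hessian at any point. Then $\mu\norm z^2\le z^\top Hz\le L\norm z^2$, so the norm has distortion at most $\sqrt\kappa$. Coordinates witnessing this can be fixed from the norm alone, without oracle calls. Apply Theorem~\ref{thm:up} with $\kappa_2=\kappa^2$, and Theorem~\ref{thm:low} with $D=\sqrt\kappa$.
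\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

The one-step estimate follows the pattern of~\cite{katyusha,mig,ssnm}. We apply it to the tilted objective and retain part of the Bregman terms. Define the tilted gap and the Lyapunov function
\[
P_k\triangleq F(\phi_k)-F(\xs)+\innr{e_k,\phi_k-\xs},\qquad\mathcal L_k\triangleq P_k+\frac\tau{2\eta m}|x_k-\xs|^2 .
\]

Condition on the past at step $k$. Let $\hat f=f+\innr{e_k,\cdot}$ and $\hat F=\hat f+h$, so that $P_k=\hat F(\phi_k)-\hat F(\xs)$. Let $\ell$ be the linearization of $\hat f$ at $y_k$. Then $\hat f=\ell+\Br(\cdot,y_k)$. The definition of $\phi_k'$ and the convexity of $h$ give
\begin{equation}\label{u1}
\hat F(\phi_k')\le(1-\tau)\hat F(\phi_k)+\tau\big(\ell(x_{k+1})+h(x_{k+1})\big)-(1-\tau)\Br(\phi_k,y_k)+\Br(\phi_k',y_k).
\end{equation}
The optimality of $x_{k+1}$ gives
\[
h(x_{k+1})+\innr{\widetilde\nabla_k,x_{k+1}-\xs}\le h(\xs)+\frac{|x_k-\xs|^2-|x_{k+1}-\xs|^2-|x_{k+1}-x_k|^2}{2\eta}.
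\]
Substitute $\widetilde\nabla_k=\nabla\ell+\xi_k$, and use $\ell(\xs)\le\hat f(\xs)$ and $\innr{\xi_k,x_k-x_{k+1}}\le\eta|\xi_k|^2+\frac1{4\eta}|x_{k+1}-x_k|^2$. We obtain
\begin{equation}\label{u2}
\ell(x_{k+1})+h(x_{k+1})\le\hat F(\xs)+\innr{\xi_k,\xs-x_k}+\eta|\xi_k|^2+\frac{|x_k-\xs|^2-|x_{k+1}-\xs|^2}{2\eta}-\frac{|x_{k+1}-x_k|^2}{4\eta}.
\end{equation}

By Lemma~\ref{lem:var}(a), $\tau\eta\,\E_{i_k}|\xi_k|^2\le\frac14\Br(\phi_k,y_k)$. Since $\phi_k'-y_k=\tau(x_{k+1}-x_k)$,
\[
\frac\tau{4\eta}|x_{k+1}-x_k|^2=2L_2|\phi_k'-y_k|^2\ge4\Br(\phi_k',y_k).
\]
Insert \eqref{u2} into \eqref{u1} and use $\tau\le\frac12$:
\[
\E_{i_k}\big[\hat F(\phi_k')-\hat F(\xs)\big]\le(1-\tau)P_k+\frac\tau{2\eta}\big(|x_k-\xs|^2-\E_{i_k}|x_{k+1}-\xs|^2\big)-\frac14\E_{i_k}R_k .
\]
At a refresh, $e_{k+1}-e_k$ has mean zero given the past and $i_k$. Therefore the conditional mean of $P_{k+1}$ is $(1-\frac1m)P_k+\frac1m\E_{i_k}[\hat F(\phi_k')-\hat F(\xs)]$. Taking full expectations,
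\[
\E\mathcal L_{k+1}+\frac\tau m\E P_k+\frac1{4m}\E R_k\le\E\mathcal L_k .
\]
Let $G=F(x_0)-F(\xs)$. Since $\frac\tau{2\eta m}=\frac{4\tau^2L_2}m\le\frac{\mu_2}2$, we have $\mathcal L_0\le2G$. Summing over $k$ gives
\begin{equation}\label{u3}
\E P_K+\frac\tau m\sum_{k<K}\E P_k+\frac\Sigma4\le2G .
\end{equation}

It remains to remove the tilt. By the definition of $\Psi$,
\[
P_k\ge\tfrac12\big(F(\phi_k)-F(\xs)\big)-\Psi(e_k).
\]
The weights of the $P_k$ in \eqref{u3} sum to $\omega\in[8,8.5]$. Jensen's inequality and Lemma~\ref{lem:var}(b) now yield
\[
\frac\omega2\big(\E F(\bar x)-F(\xs)\big)\le2G+\Big(\frac\omega{34}-\frac14\Big)\Sigma\le2G,
\]
which is the claimed contraction. The expected cost of a stage is $n+O(K)=O(n+\sqrt{m\kappa_2})$, and both cases follow.\qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:low}

We hide a graph in $\R^d$ and give each edge to one random component. Splitting a chain among components and masking undiscovered directions by flat regions are known devices~\cite{ws,xie}. The new task is to make the average strongly convex, at every point, in one norm that does not reveal the instance. Our norm is a maximum over the branches of a tree, in the spirit of James's tree space~\cite{james}.

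Fix an integer $n_0$ and reals $\kappa_0,\Delta$ with $1\le n_0\le\kappa_0$ and $1\le\Delta\le\kappa_0$. We construct instances with $n_0$ components, condition number $O(\kappa_0)$ and distortion at most $\sqrt\Delta$. Let $B$ be the least power of two with $B\ge\max\{1,\sqrt{\Delta/\alpha}\}$, where
\[
\alpha=\frac{\kappa_0}{n_0},\quad T=\big\lceil\sqrt{\alpha\Delta}\,\big\rceil,\quad W=\log_2(2B),\quad M=\Big\lfloor\frac T{4W}\ln\frac1{50\epsilon}\Big\rfloor,\quad J=MW .
\]
Then $B\le2\sqrt{n_0}$, $B\le2T$ and $W\le2T$. Hence
\begin{equation}\label{J}
e^{-4J/T}\ge50\epsilon,\qquad J\ge\tfrac T8\ln(1/\epsilon)\ge6T .
\end{equation}

\paragraph{The graph.}
The vertex set $V$ has levels $0,\ldots,J$. Each level is a copy of the $B$ binary words of length $W-1$. A word is joined to the two words on the next level obtained by deleting its first letter and appending a letter. This is a layered de Bruijn graph. If $B=1$, we use two parallel edges. All degrees are at most $4$, so
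\begin{equation}\label{deg}
\sum_{ab\in E}(s_a-s_b)^2\le8\sum_{a\in V}s_a^2\qquad(s\in\R^V).
\end{equation}
Call level $0$ the set $V_0$, and cut the other levels into $M$ consecutive \emph{blocks} of $W$ levels. An edge belongs to the block of its later end. A set of edges is \emph{thin} if it has at most $q$ edges in each block, where $q$ is an absolute constant chosen next.

Color the $2BW$ edges of a block independently and uniformly from a palette of $n'\ge n_0/2$ of the colors $1,\dots,n_0$. Here the palette contains all colors; smaller palettes are used in Section~\ref{sec:spec}. Since $2BW/n'\le C_1n_0^{-1/3}$ for an absolute $C_1$, some color occurs more than $q$ times with probability at most $n_0(C_1n_0^{-1/3})^{q+1}/(q+1)!$. Fix $q\ge2$ so that this is at most $\frac12$, and condition the coloring of each block on the complementary event. The set $E_i$ of edges of color $i$ is then thin.

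\paragraph{The norm.}
Let $\delta>0$ be small, as specified below, and put $N=\lceil64\delta^{-4}|V|(n_0J+1)\rceil$. Independently of the colors, give each $a\notin V_0$ an independent uniform \emph{key} $\sigma_a\in\{1,\ldots,N\}$. The \emph{label} of $a$ consists of $a$, its key, and all keys in earlier blocks. The label of $a\in V_0$ is $a$.

Assign a unit vector to every possible label, such that
\begin{equation}\label{gram}
\text{any $2|V|+\lceil8\delta^{-4}\rceil$ of these vectors have Gram matrix within $\delta$ of $I$ in operator norm.}
\end{equation}
It suffices to make all pairwise inner products polynomially small. Random unit vectors do so in dimension $\mathrm{poly}(|V|,1/\delta,\log N)$. Let $v_a^\sigma$ be the vector assigned to the label of $a$ under the keys $\sigma$, and define
\[
\norm z^2\triangleq\max\Big\{\frac{|z|^2}\Delta,\ \ \frac1{16}\max_\sigma\max_{A\text{ thin}}\sum_{ab\in A}\innr{v_a^\sigma-v_b^\sigma,z}^2\Big\}.
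\]
This norm does not depend on the drawn keys or colors. By \eqref{deg} and \eqref{gram}, $\norm z\le|z|\le\sqrt\Delta\,\norm z$.

\paragraph{The functions.}
Write $v_a=v_a^\sigma$ for the drawn keys. Let $\rho(x)=\sqrt{1+|x|^2}$ and
\[
\Phi_{w,t}(x)=\tfrac12\big(|\innr{w,x}|-t\rho(x)\big)_+^2 .
\]
With $w_{ab}=v_a-(1-\delta)v_b$, set
\begin{equation}\label{fi}
f_i(x)=\frac12\Big(1+\frac3\Delta\Big)|x|^2-\sum_{a\in V}\Phi_{v_a,\delta}(x)+\kappa_0\sum_{ab\in E_i}\big(\Phi_{w_{ab},\delta^2}(x)+\Phi_{w_{ba},\delta^2}(x)\big)-\sum_{a\in V_0}\innr{v_a,x}.
\end{equation}

Let $|w|\le2$ and $0<t\le1$. Then $|\Phi_{w,t}(x)-\frac12\innr{w,x}^2|\le2t\rho(x)^2$. Call $\Phi_{w,t}$ \emph{active} where it is positive. There its Hessian is
\[
(\pm w-t\nabla\rho)(\pm w-t\nabla\rho)^\top-t\big(|\innr{w,x}|-t\rho\big)\nabla^2\rho .
\]
This is within $7t$ of $ww^\top$, because $|\nabla\rho|\le1$ and $0\preceq\nabla^2\rho\preceq I/\rho$. Elsewhere the Hessian vanishes, except on a null set. The gradient is locally Lipschitz, so Hessian bounds that hold almost everywhere imply the corresponding convexity and smoothness inequalities.

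Put $\gamma=51\kappa_0|V|\delta$, and require $\gamma\le1/\Delta$. For almost every $x$ and every direction $z$, writing $s_a=\innr{v_a,z}$, we get
\begin{equation}\label{hess}
z^\top\nabla^2f_i(x)z=\Big(1+\frac3\Delta\Big)|z|^2-\sum_{a\notin Z}s_a^2+\kappa_0\sum_{ab\in E_i}t_{ab}(s_a-s_b)^2\ \pm\ \gamma|z|^2 .
\end{equation}
Here $\pm$ denotes an error of at most the stated size, $Z$ is the set of vertices whose term is inactive at $x$, and $t_{ab}\in\{0,1,2\}$ counts the active terms of the edge $ab$.

If $ab\not\subset Z$, then $t_{ab}\ge1$. Indeed, name the ends so that $|\innr{v_a,x}|\ge|\innr{v_b,x}|$. Then $a\notin Z$, and $|\innr{w_{ab},x}|\ge\delta|\innr{v_a,x}|>\delta^2\rho(x)$. Averaging \eqref{hess} over $i$ therefore gives $z^\top\nabla^2f(x)z\ge\En$, where
\begin{equation}\label{energy}
\En\triangleq\Big((1+\delta)|z|^2-\sum_{a\in V}s_a^2\Big)+\frac{|z|^2}\Delta+\sum_{a\in Z}s_a^2+\alpha\sum_{ab\not\subset Z}(s_a-s_b)^2 .
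\end{equation}
All four terms are nonnegative, the first by \eqref{gram}.

The graph was made wide for the sake of the next lemma. Its proof uses the random path method for effective resistance~\cite{lp}.

\begin{lemma}\label{lem:sob}
For every $Z\subset V$ and $a\in V$, we have $s_a^2\le27\En$.
\end{lemma}

\begin{proof}
By \eqref{J}, there are at least $T$ levels on one side of $a$. Walk $T$ steps in that direction, choosing uniformly between the two available edges. At step $k$, each vertex and each edge has probability at most $\max\{2^{-k},1/B\}$. Let $\pi_u$ and $\pi_{uu'}$ be the probabilities that the walk uses the vertex $u\ne a$ and the edge $uu'$. Then $\sum\pi_u^2$ and $\sum\pi_{uu'}^2$ are both at most $1+T/B\le3\alpha$.

Stop the walk at an independent uniform time in $\{1,\ldots,T\}$, or at its first visit to $Z$ if that comes earlier. No traversed edge lies inside $Z$. Telescoping along the stopped walk and taking expectations,
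\[
|s_a|\le\sum_{uu'\not\subset Z}\pi_{uu'}|s_u-s_{u'}|+\Big(\sum_{u\in Z}s_u^2\Big)^{1/2}+\frac1T\sum_{u\neq a}\pi_u|s_u| .
\]
Apply Cauchy--Schwarz, with $T^2\ge\alpha\Delta$ and $\sum_us_u^2\le2|z|^2$. The right side is at most $(\sqrt3+1+\sqrt6)\sqrt\En$.
\end{proof}

\begin{lemma}\label{lem:cond}
With respect to $\norm\cdot$, each $f_i$ is convex and $37\kappa_0$-smooth, and $f$ is $\frac1{9q}$-strongly convex.
\end{lemma}

\begin{proof}
By \eqref{gram}, the form \eqref{hess} is nonnegative. Since $E_i$ is thin and $\Delta\le\kappa_0$, it is at most $5|z|^2+32\kappa_0\norm z^2\le37\kappa_0\norm z^2$.

It remains to show $\norm z^2\le9q\En$. Clearly $|z|^2/\Delta\le\En$. Take any keys $\sigma'$ and any thin set $A$. Put $s_a'=\innr{v_a^{\sigma'},z}$, and let $V'$ be the set of vertices whose labels differ under $\sigma$ and $\sigma'$. Then
\[
s'=s\,\mathbf 1_{V\setminus V'}+s'\,\mathbf 1_{V'} .
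\]
We bound the sum of squared differences over $A$ for each summand.

The vectors $v_a$ for $a\in V$ and $v_a^{\sigma'}$ for $a\in V'$ have distinct labels. By \eqref{gram}, $\sum_{a\in V'}(s_a')^2$ is at most the first term of \eqref{energy}. So by \eqref{deg} the second summand contributes at most $8\En$.

For the first summand, edges with no end in $V'$ contribute at most
\[
\sum_{ab\not\subset Z}(s_a-s_b)^2+8\sum_{a\in Z}s_a^2\le8\En .
\]
If $\sigma'\ne\sigma$, consider the first block in which they differ. The set $V'$ misses all earlier vertices and contains all later blocks. Hence the edges with exactly one end in $V'$ lie in two consecutive blocks, and $A$ contains at most $2q$ of them. By Lemma~\ref{lem:sob} they contribute at most $54q\En$. Altogether,
\[
\sum_{ab\in A}(s_a'-s_b')^2\le2(16+54q)\En\le16\cdot9q\,\En .\qedhere
\]
\end{proof}

Next we show that an accurate output must involve the far end of the graph. Let $V_{\rm end}$ be the last $T$ levels.

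\begin{lemma}\label{lem:gap}
For a suitable $\delta=\epsilon/\mathrm{poly}(\kappa_0,|V|)$, every $x$ with $|\innr{v_a,x}|\le\delta\rho(x)$ for all $a\in V_{\rm end}$ satisfies
\[
f(x)-\min f\ge5\epsilon\,\big(f(0)-\min f\big).
\]
\end{lemma}

\begin{proof}
Consider on $\R^V$ the quadratic
\[
Q(s)=\frac3{2\Delta}\sum_as_a^2+\alpha\sum_{ab\in E}(s_a-s_b)^2-\sum_{a\in V_0}s_a .
\]
Averaging within levels does not increase $Q$, so its minimizer $s^\star$ takes one value $p_j$ on level $j$. The optimality conditions are
\[
\frac3\Delta p_j+4\alpha\sum_{0\le j'\le J,\ |j'-j|=1}(p_j-p_{j'})=\mathbf 1[j=0].
\]
Hence $p_j$ is proportional to $\cosh(\lambda(J+\frac12-j))$, where $\sinh(\lambda/2)=\sqrt3/(4\sqrt{\alpha\Delta})$. It follows that $\frac2{3T}\le\lambda\le\frac2T$ and $e^{-\lambda j}\le p_j/p_0\le2e^{-\lambda j}$. Summing the optimality conditions gives $1=\frac3\Delta\sum_jp_j\le15Tp_0/\Delta$. Also $\min Q=-Bp_0/2$, so $|\min Q|\ge1/(30T)$. If $s$ vanishes on $V_{\rm end}$, then by \eqref{J},
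\begin{equation}\label{qgap}
Q(s)-\min Q\ge\frac3{2\Delta}|s-s^\star|^2\ge\frac{3BTp_0^2}{2\Delta}e^{-4J/T}\ge10\epsilon\,|\min Q| .
\end{equation}

We now transfer this to $f$. With $s_a=\innr{v_a,x}$, the estimate for $\Phi_{w,t}$ gives
\begin{equation}\label{val}
f(x)=Q(s)+\tfrac12\big(1+\tfrac3\Delta\big)\big(|x|^2-|s|^2\big)\ \pm\ \gamma\rho(x)^2 .
\end{equation}
Only points with $f(x)\le f(0)=0$ matter. These satisfy $|x|\le2B\Delta$, since $f$ is $\frac1\Delta$-strongly convex in $|\cdot|$ and $|\nabla f(0)|\le B$. Write $\theta$ for quantities bounded by $\delta\cdot\mathrm{poly}(\kappa_0,|V|)$. At such points, \eqref{gram} and \eqref{val} give $f(x)\ge Q(s)-\theta$.

Conversely, the point in the span of the $v_a$ with coordinates $s=s^\star$ has $|x|^2\le|s^\star|^2/(1-\delta)$, and $|s^\star|\le B\Delta$. Thus $|\min f-\min Q|\le\theta$. Finally, for $x$ as in the statement, setting $s$ to zero on $V_{\rm end}$ changes $Q(s)$ by at most $\theta$. Choose $\delta$ so that $\theta\le\epsilon/(30T)$ and $\gamma\le1/\Delta$, and apply \eqref{qgap}.
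\end{proof}

\paragraph{Exploration.}
Fix the random bits of the algorithm, and extend it arbitrarily to transcripts on which it is undefined. We run it against a simulated oracle that maintains a set $S$ of \emph{open} vertices, initially $V_0$. The \emph{current block} is the first block not contained in $S$. On a query $(i,x)$ the oracle does the following.
\begin{enumerate}
\item It answers with the value and gradient of $f_i^S$, obtained from \eqref{fi} by deleting the terms of vertices outside $S$ and of edges with no end in $S$.
\item It \emph{tests} each edge with an end in $S$, announcing whether its color is $i$. It then opens the ends of the tested edges of color $i$ and announces their keys.
\item If a vertex on the last level of the current block is now open, it opens the whole block and announces all its keys and colors. The block is then \emph{crossed}.
\end{enumerate}
The answers are functions of the announced data, and nothing beyond the current block is ever announced.

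\begin{lemma}\label{lem:explore}
In the simulated run:
\begin{itemize}
\item[(a)] A given block is crossed within $n_0W/400$ queries of becoming current with probability at most $\frac18$.
\item[(b)] If $x$ is a query or the output, and $a$ is not open at that time, then, given the announced data, $|\innr{v_a,x}|\ge\frac12\delta^2\rho(x)$ has probability at most $8/(\delta^4N)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix all keys and the colors of earlier blocks. Dropping the conditioning on thinness in this block costs at most a factor $2$ in the probability, so let its colors be independent. An equivalent process is to draw independent uniform \emph{ranks} in $\{1,\ldots,n'\}$, and to give an edge of rank $r$ the $r$th distinct palette color tested on it.

Suppose the block is crossed within $t$ queries. Trace back the edges through which vertices were opened. This gives a simple path of at least $W$ edges that starts on the level preceding the block. Each edge of the path is first tested after the test of its predecessor has succeeded. So the ranks of its first $W$ edges sum to at most $t$. There are at most $B4^W$ choices for these edges, and $\binom tW$ such tuples of ranks. For $t\le n_0W/400$ the probability is therefore at most
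\[
B\,4^W\binom tW(n')^{-W}\le B\Big(\frac{4et}{n'W}\Big)^W\le B\,16^{-W}\le\frac1{16}.
\]

(b) Given the announced data and all other keys, $x$ is fixed and $v_a$ is uniform over $N$ vectors with distinct labels. By \eqref{gram}, at most $8\delta^{-4}$ of them satisfy the inequality.
\end{proof}

\paragraph{Completing the proof.}
Let $t_0=n_0J/1600$, and suppose that the algorithm makes at most $t_0/8$ calls in expectation on every instance. We exclude three events.
\begin{itemize}
\item The true run makes more than $t_0$ calls. This has probability at most $\frac18$.
\item The inequality of Lemma~\ref{lem:explore}(b) holds for some unopened vertex, at one of the first $t_0$ simulated queries or at an output produced by then. This has probability at most $\frac18$, by the choice of $N$.
\item At least $M/4$ blocks are crossed as quickly as in Lemma~\ref{lem:explore}(a). This has probability at most $\frac12$, by Markov's inequality.
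\end{itemize}
With probability at least $\frac14$, none of them occurs. Then all deleted terms vanish near every query, so the true and simulated runs coincide. At most $M/4$ further blocks are crossed in $t_0$ queries. Hence every open vertex has level at most $J/2+W\le J-T$, and Lemma~\ref{lem:gap} applies to the output. The expected relative error is at least $5\epsilon/4$ on average, and hence on some instance. Accuracy $\epsilon$ therefore requires
\begin{equation}\label{core}
\Omega(n_0J)=\Omega\big(\sqrt{n_0\kappa_0\Delta}\,\log(1/\epsilon)\big)
\end{equation}
calls in expectation.

Given $n,\kappa,D$, take $\kappa_0=\kappa/(666q)$, $n_0=\min\{n,\lfloor\kappa_0\rfloor\}$ and $\Delta=\min\{D^2,\kappa_0\}$. Split the $n$ indices into $n_0$ groups of sizes $n_i\ge n/(2n_0)$, and give each index in group $i$ the function $\frac n{n_0n_i}f_i$. The average is unchanged, and the smoothness constant at most doubles. By Lemma~\ref{lem:cond} the condition number is at most $\kappa$, and \eqref{core} gives the second term of the theorem.

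For the first term, let all components be $\frac12|x|^2$, which has condition number at most $D^2\le\kappa$. Add $\pm n\innr{u,x}$ to one uniformly chosen component, with a random sign and a fixed unit vector $u$. An algorithm with at most $n/16$ expected calls misses that component with probability at least $\frac12$. In that event its relative error, averaged over the sign, is at least $1$.\qed

\subsection{The spectral norm}\label{sec:spec}

The tree structure of the norm is needed only because a component may own many edges. When there are more components than edges, a standard norm suffices.

\begin{corollary}\label{cor:spec}
There is an absolute constant $C'$ such that the following holds whenever $\min\{n,\kappa\}\ge C'r$ and $\kappa\le nr$. On matrices with $r$ rows and sufficiently many, $\mathrm{poly}(\kappa)$, columns, with the spectral norm, the complexity of accuracy $\epsilon_0$ under Assumption~\ref{as1} is
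\[
\Theta\big(n+\sqrt{r\kappa\min\{n,\kappa\}}\big).
\]
\end{corollary}

\begin{proof}
Let $|\cdot|$ be the Frobenius norm. The distortion is at most $\sqrt r$, so Theorem~\ref{thm:up} gives the upper bound.

For the lower bound, use Section~\ref{sec:low} with $\epsilon=\epsilon_0$, $\Delta=r$, $\kappa_0$ a small absolute multiple of $\kappa$, and $n_0=\min\{n,\lfloor\kappa_0\rfloor\}$. Then $\alpha\le2r$, $BT\le4r$ and $J\le12T$. So $|V|\le52r$, and $|E|\le96r\le n_0/2$ for large $C'$. We make two changes.

First, the palette of a block consists of the colors unused in earlier blocks. Each $E_i$ then has at most $q$ edges. Second, assign at most $52$ vertices to each row, and a separate column to each pair (vertex, key). Let $v_a$ be the corresponding matrix unit. These vectors are orthonormal, so \eqref{hess} and Lemmas~\ref{lem:sob}, \ref{lem:gap} and~\ref{lem:explore} hold with the same proofs. Only Lemma~\ref{lem:cond} must be replaced.

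We have $|s_a|\le\norm z$, so \eqref{hess} lies between $0$ and $(5r+8q\kappa_0)\norm z^2$. The matrix $\sum_as_av_a$ has orthogonal rows, so
\[
\norm z\le\sqrt{52}\max_a|s_a|+\Big|z-\sum_as_av_a\Big|=O(\sqrt\En)
\]
by Lemma~\ref{lem:sob} and \eqref{energy}. The condition number is thus $O(\kappa_0)$, and the proof ends as before.
\end{proof}

\subsection{Strong convexity of every component}

SAGA's main assumption is that every $f_i$ is strongly convex. Theorem~\ref{thm:up} covers this case. Taking $n_0=1$ and $\Delta=\kappa_0$ in Section~\ref{sec:low} makes all components equal, so $\Omega(n+\kappa\log(1/\epsilon))$ calls remain necessary in some norm. Hence the transfer of strong convexity into $h$ used in~\cite{ssnm} has no analogue of the same cost in general norms. We do not determine the exact dependence on $n$ under this stronger assumption.

\subsection{Streaming extension}

When $m<n$, the sum enters Algorithm~\ref{alg} only through $g_0$. The method therefore extends to $f=\E_If_I$, where $I$ is sampled from an arbitrary distribution and each sample may be evaluated at two points. As in streaming SVRG~\cite{frostig}, we estimate $g_0$ from growing batches.

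\begin{corollary}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and suppose that $\E_I\norm{\nabla f_I(\xs)-\nabla f(\xs)}_*^2\le\nu^2$ and $F(x_0)-F(\xs)\le G_0$. Then expected error $\varepsilon\le G_0/2$ is attained with
\[
\mathcal O\Big((\kappa+\sqrt{\kappa\kappa_2})\log\frac{G_0}\varepsilon+\frac{\nu^2}{\mu\varepsilon}\Big)
\]
samples.
\end{corollary}

\begin{proof}
Use $m=\lceil\kappa\rceil$ and the recursive refresh. In a stage with initial gap $G$, let $g_0$ average $b_0$ sampled gradients. By \eqref{coco} and $\Br(x_0,\xs)\le G$,
\[
\E_I\norm{\nabla f_I(x_0)-\nabla f(x_0)}_*^2\le4\,\E_I\norm{\nabla f_I(x_0)-\nabla f(\xs)}_*^2\le16LG+8\nu^2 .
\]
So the bound in Lemma~\ref{lem:var}(b) increases by $(16LG+8\nu^2)/(\mu b_0)$. Since $\E P_0=G$, \eqref{u3} still holds, and the stage ends with expected gap at most
\[
\frac G2+\frac{32\kappa G}{b_0}+\frac{16\nu^2}{\mu b_0}.
\]
In stage $j=0,1,\ldots$, put $G_j=(3/4)^jG_0$ and $b_0=\lceil\max\{256\kappa,128\nu^2/(\mu G_j)\}\rceil$. By induction, the expected gap after $j$ stages is at most $G_j$. Summing the costs proves the claim.
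\end{proof}

For least squares, Jain et al.~\cite{jain} obtained a rate of this form with one gradient per sample, with their statistical condition number in the role of $\kappa$. With two gradients per sample, the rate extends to general smooth convex losses.

\section{Some insights about the threshold $n=\kappa$}

This section is informal. Both proofs single out $\kappa$ as the effective number of components.

In the upper bound, a persistent bias $e_k$ appears harmful, because it is paired with the iterate $x_k$, which is controlled only in the Euclidean norm. However, $x_{k+1}-\phi_k$ is proportional to the expected motion of the snapshot. The tilted Lyapunov function sums this pairing by parts, and leaves $e_k$ paired only with snapshots. Snapshots have small objective value, so they are close to $\xs$ in every norm in which $F$ is strongly convex. Negative momentum then does two jobs. It cancels the sampling variance, as in SSNM, and it bounds the total motion $\Sigma$ of the snapshots, which is what generates $e_k$.

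In the lower bound, an edge hidden among $n_0$ components takes about $n_0$ calls to find, and has weight $\kappa/n_0$ in the average. Strong convexity needs this weight to be at least a constant, so hiding stops paying at $n_0\approx\kappa$. There the hardest graph has width and length $\sqrt\kappa$. Each level costs about $\kappa$ calls, for a total of $\kappa^{3/2}$.

\section{Conclusions}

In general norms, the location of the strong convexity changes the complexity of a finite sum. At fixed accuracy it is of order $n+\sqrt{n\kappa}$ for a strongly convex regularizer, and $n+\kappa\sqrt{\min\{n,\kappa\}}$ for a strongly convex average. In the second case, a constant number of passes per halving is possible in all norms exactly when $n=\Omega(\kappa^{3/2})$. RSNM attains this bound, and it speeds up Euclidean variance reduction whenever the problem is well conditioned in some unknown norm. We have not optimized its constants or tested it numerically.

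\end{document}
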